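\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Global Guarantees for Nonlinear Eigenproblems --\\ Local Minima of Balanced Graph Cuts and the RatioDCA-Prox}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact relaxations of balanced graph cuts are nonconvex and are minimized by local methods. We show that for the ratio cut and the normalized cut, relaxed with the Lov\'asz extension, every partition which is a local minimum is within a factor $2$ of the global optimum, on every graph. It is even the exact optimum once its uncut edges are doubled. The factor is sharp, and no constant factor holds for the other relaxations in common use. More generally, the index of a two-valued nonlinear eigenvector locates its eigenvalue in the variational spectrum up to absolute constants. We then choose the subgradients in the RatioDCA-prox so that, from any initialization, it returns a cut which is exactly optimal after its uncut edges are multiplied by $O(\sqrt{\log n})$. As a consequence the ratio cut of an $O(\sqrt{\log n})$-stable graph can be computed exactly in randomized polynomial time.
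\end{abstract}

\section{Introduction}\label{sec:intro}

Graph-based clustering is commonly posed as a balanced cut problem \cite{Lux}. Consider a connected graph on a set $V$ of $n\ge3$ vertices with symmetric nonnegative weights $W=(w_{ij})$, and vertex weights $\mu_i>0$ which sum to one. With $\ol A=V\setminus A$ and $\cut(A)=\sum_{i\in A,j\in\ol A}w_{ij}$ the problem reads
\begin{equation}\label{eq:problem}
\lambda^*=\min_{\emptyset\ne A\subsetneq V}\frac{\cut(A)}{\hat S(A)},\qquad \hat S(A)=\mu(A)\,\mu(\ol A).
\end{equation}
Uniform $\mu$ gives the ratio cut, also called the uniform sparsest cut, and $\mu$ proportional to the degrees gives the normalized cut. Spectral clustering can miss the optimum by a polynomial factor \cite{GM}, even if all eigenvectors are used \cite{GO}. This looseness is the motivation for the exact relaxations of \cite{SB,HB,HS}, in which one minimizes the total variation divided by a continuous extension of $\hat S$.

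Jost, Setzer and Hein \cite{JSH} unified the algorithms for these relaxations in their RatioDCA-prox and proved monotone descent towards nonlinear eigenvectors. They also recommended the Lov\'asz extension of $\hat S$, because its subdifferential is the largest, and found that it gives better cuts. Bresson et al.\ \cite{BLUB1} described the local minima of the relaxed Cheeger cut combinatorially, Shao and Yang \cite{SY} select subgradients so as to reach a local optimum, and a dual power method is analyzed in \cite{LFT}. These results leave open how good the cut is. To our knowledge, the only comparison with $\lambda^*$ available for these methods is the one inherited from the initialization.

In Section \ref{sec:landscape} we show that the Lov\'asz relaxation of \eqref{eq:problem} behaves, up to absolute constants, like the Rayleigh quotient of a symmetric matrix. Every partition which is a local minimum has value at most $2\lambda^*$ (Theorem \ref{th:local}), and above this level the sublevel sets are connected up to sign. We determine the corresponding constant for every submodular balancing function (Theorem \ref{th:formula}) and extend the comparison to eigenvectors of higher index (Theorem \ref{th:index}). In Section \ref{sec:alg} we turn this into a global guarantee for the RatioDCA-prox with a polynomial number of steps (Theorem \ref{th:alg}). The examples in Section \ref{sec:examples} show that the extension is decisive: for the one used in \cite{HS,BLUB2}, a local minimum can be worse than the optimum by a factor $n^2/16$ on an unweighted graph.

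Our guarantees take the form of the certified algorithms of Makarychev and Makarychev \cite{MM}, that is, the output is an exact optimum of a perturbed instance. Theorem \ref{th:local} has a counterpart for expansion moves in Potts models \cite{LSV}. The factor $O(\sqrt{\log n})$ is that of Arora, Rao and Vazirani \cite{ARV}, and we do not improve it as an approximation ratio. We show that any approximation ratio for the ratio cut can be converted, at the loss of a constant, into exact solution of the instances which are stable in the sense of Bilu and Linial \cite{BL}, and we prove a converse. Results of this kind are known for Max Cut \cite{MMV}. The exactness results for the ratio cut that we know, see \cite{BDS}, instead require the outer degree of every vertex to be small compared with the spectral gaps of the clusters.

\section{The Exact Relaxation and its Eigenvectors}\label{sec:relax}

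A \emph{cut} is a set $\emptyset\neq A\subsetneq V$. The \emph{level sets} of $f\in\R^V$ are the cuts of the form $\{f>\tau\}$. For a symmetric set function $\hat T$ with $\hat T(\emptyset)=0$ the Lov\'asz extension is
\begin{equation}\label{eq:coarea}
T(f)=\int_{\R}\hat T(\{f>\tau\})\,d\tau .
\end{equation}
It is even, positively one-homogeneous, invariant under adding constants, and additive on vectors which are sorted by a common permutation. It is convex if and only if $\hat T$ is submodular \cite{Bach}. The extensions of the two functions in \eqref{eq:problem} are
\[
R(f)=\sum_{i<j}w_{ij}|f_i-f_j|,\qquad S(f)=\sum_{i<j}\mu_i\mu_j|f_i-f_j| .
\]
We consider $F=R/S$ on the nonconstant vectors and write $F(A)=F(\one_A)$. By \eqref{eq:coarea} the best level set $C$ of $f$ satisfies $F(C)\le F(f)$, so that $\min F=\lambda^*$ \cite{HS}. Throughout, $A^*$ is an optimal cut.

A nonconstant $f$ is an \emph{eigenvector} with eigenvalue $\lambda=F(f)$ if $0\in\partial R(f)-\lambda\,\partial S(f)$. For a convex Lov\'asz extension $T$, the set $\partial T(f)$ consists of the $s$ with $\ip s\cdot\le T$ and $\ip sf=T(f)$. Moreover $\partial T(f)\subseteq\partial T(\one_C)$ for every level set $C$ of $f$ \cite[Sect.~4.1]{JSH}. The next lemma is standard, compare \cite{BLUB1}. It holds for every symmetric submodular $\hat S$ with $\hat S(\emptyset)=0$ which is positive on cuts.

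\begin{lemma}\label{le:basic}
Local minima of $F$ are eigenvectors. If $f$ is an eigenvector and $C$ is a level set of $f$, then $\one_C$ is an eigenvector with the same eigenvalue. The vector $\one_A$ is a local minimum if and only if $F(C)\ge F(A)$ for all cuts $C$ with $C\subseteq A$ or $C\supseteq A$.
\end{lemma}
\begin{proof}
Let $f$ be a local minimum, $\lambda=F(f)$ and $s\in\partial S(f)$. Then $R\ge\lambda\ip s\cdot$ near $f$ with equality at $f$, so $\lambda s\in\partial R(f)$. The second claim follows from the inclusion of subdifferentials above. If $\|h\|_\infty<\frac12$, every level set of $\one_A+h$ is a subset or a superset of $A$, so the stated condition is sufficient. It is necessary because, for such $C$ and $\varepsilon>0$, the value of $R-F(A)S$ at $\one_A+\varepsilon\one_C$ is $\varepsilon\hat S(C)(F(C)-F(A))$.
\end{proof}

In the following notions from \cite{MM,BL} the vertex weights $\mu$ are kept fixed.

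\begin{definition}\label{def:cert}
Let $\gamma\ge1$. A cut $A$ is \emph{$\gamma$-certified} if it is optimal for \eqref{eq:problem} after all edge weights inside $A$ and inside $\ol A$ have been multiplied by $\gamma$. The graph is \emph{$\gamma$-stable} if $(A^*,\ol{A^*})$ is the unique optimal partition for all weights $W'$ with $w_{ij}\le w'_{ij}\le\gamma w_{ij}$.
\end{definition}
A $\gamma$-certified cut satisfies $F(A)\le\gamma\lambda^*$, and in a $\gamma$-stable graph it is optimal.

\section{The Landscape of the Lov\'asz Relaxation}\label{sec:landscape}

\subsection{Splitting the relaxation at a cut}

Fix a cut $A$. Let $R_A$ and $S_A$ be the sums defining $R$ and $S$, restricted to pairs on the same side of $A$. Define vectors $r_A,s_A$ by
\[
\ip{r_A}h=\sum_{i\in A,\,j\in\ol A}w_{ij}(h_i-h_j),\qquad \ip{s_A}h=\sum_{i\in A,\,j\in\ol A}\mu_i\mu_j(h_i-h_j).
\]
For $\|h\|_\infty\le\frac12$ we have
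\begin{equation}\label{eq:split}
R(\one_A+h)=\cut(A)+\ip{r_A}h+R_A(h),\qquad S(\one_A+h)=\hat S(A)+\ip{s_A}h+S_A(h).
\end{equation}
Hence $\partial R(\one_A)=r_A+\partial R_A(0)$ and $\partial S(\one_A)=s_A+\partial S_A(0)$, where the sets $\partial R_A(0)$ and $\partial S_A(0)$ are convex and symmetric about $0$. For all $h$ the triangle inequality gives
\begin{equation}\label{eq:lower}
R(h)\ge|\ip{r_A}h|+R_A(h),\qquad S(h)\ge|\ip{s_A}h|+S_A(h).
\end{equation}

\begin{lemma}\label{le:char}
Let $\lambda=F(A)$. Then $\one_A$ is
\begin{enumerate}
\item a local minimum if and only if $|\ip{r_A-\lambda s_A}h|\le R_A(h)-\lambda S_A(h)$ for all $h$,
\item an eigenvector if and only if $|\ip{r_A-\lambda s_A}h|\le R_A(h)+\lambda S_A(h)$ for all $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim insert \eqref{eq:split} into $R-\lambda S\ge0$, for both $h$ and $-h$, and use homogeneity. The eigenvector condition says that $r_A-\lambda s_A$ lies in $\partial R_A(0)+\lambda\partial S_A(0)=\partial(R_A+\lambda S_A)(0)$, which is the second claim.
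\end{proof}

The central observation is that on indicator vectors the second inequality in \eqref{eq:lower} can be reversed. Thus the subdifferential of $S$ at a single cut determines the balance of every other cut up to a factor $2$. Put
\[
\kappa_A=\frac1{\mu(A)^2+\mu(\ol A)^2}\in(1,2].
\]

\begin{lemma}\label{le:key}
For all $B\subseteq V$ we have $\hat S(B)\le|\ip{s_A}{\one_B}|+\kappa_A\,S_A(\one_B)$.
\end{lemma}
\begin{proof}
Let $p=\mu(A)$, $q=\mu(\ol A)$, $x=\mu(B\cap A)/p$ and $y=\mu(B\setminus A)/q$. Passing to $\ol B$ if necessary, assume $x\le y$. Then $|\ip{s_A}{\one_B}|=pq(y-x)$ and $S_A(\one_B)=p^2x(1-x)+q^2y(1-y)$, while
\[
\hat S(B)=S_A(\one_B)+pq\big(x(1-y)+y(1-x)\big)=S_A(\one_B)+pq(y-x)+2pq\,x(1-y).
\]
Now $x(1-y)\le\min\{x(1-x),y(1-y)\}\le\kappa_AS_A(\one_B)$, and $1+2pq\,\kappa_A=\kappa_A$.
\end{proof}

\subsection{Local minima}

\begin{theorem}\label{th:local}
If $\one_A$ is a local minimum of $F$, then $A$ is $\kappa_A$-certified. In particular
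\[
F(A)\le\kappa_A\lambda^*\le2\lambda^*,
\]
and in a $2$-stable graph the optimal partition is the only partition which is a local minimum.
\end{theorem}
\begin{proof}
Let $\lambda=F(A)$. Lemma \ref{le:char} gives $R_A\ge\lambda S_A$ and, together with \eqref{eq:lower},
\begin{equation}\label{eq:locmin}
R(h)\ge\lambda\big(|\ip{s_A}h|+S_A(h)\big)\quad\text{for all }h.
\end{equation}
After the uncut edges have been multiplied by $\kappa_A$, the value of $A$ is still $\lambda$, and any cut $B$ has weight
\[
\cut(B)+(\kappa_A-1)R_A(\one_B)\ge\lambda\big(|\ip{s_A}{\one_B}|+\kappa_AS_A(\one_B)\big)\ge\lambda\hat S(B)
\]
by Lemma \ref{le:key}.
\end{proof}

For fixed $\mu$ and almost all weights on a given connected edge set, distinct partitions have distinct values. By Lemma \ref{le:basic} every local minimum is then two-valued, and the theorem covers all of them. For exceptional weights $F$ can also have plateaus. For the ratio cut with $n=3$, $w_{13}=1$ and $w_{12}=w_{23}=\varepsilon$, it is constant near $(-1,0,1)$, although the cut $\{2\}$ is far better. Such plateaus can be left without increasing $F$.

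\begin{corollary}\label{co:paths}
From every nonconstant $f$ there is a polygonal path, along which $F$ does not increase, to the indicator vector of a cut of value at most $2\lambda^*$. For $\lambda\ge2\lambda^*$, every point of $\{F\le\lambda\}$ is connected within this set to $\one_{A^*}$ or to $\one_{\ol{A^*}}$.
\end{corollary}
\begin{proof}
On a segment on which $R$ and $S$ are affine, $F$ is monotone. This applies to the segment from $f$ to the indicator vector of its best level set. If that vector is not a local minimum, then by \eqref{eq:split} $F$ decreases strictly along a short segment starting there, and we threshold again. After finitely many steps we reach a local minimum $\one_A$, and Theorem \ref{th:local} applies.

Now let $F(A)\le\lambda$ and choose $B\in\{A^*,\ol{A^*}\}$ with $\ip{s_A}{\one_B}\ge0$. For $u=(1-\tau)\one_A+\tau\one_B$ with $\tau\in[0,1]$, \eqref{eq:lower} and Lemma \ref{le:key} give $S(u)\ge(1-\tau)\hat S(A)+\frac\tau2\hat S(B)$. By convexity $R(u)\le(1-\tau)\lambda\hat S(A)+\tau\lambda^*\hat S(B)\le\lambda S(u)$.
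\end{proof}

\begin{remark}
The bound $F(A)\le\kappa_A\min_BF(B)$ holds with any seminorm $R$ in the numerator, for instance the total variation on a hypergraph \cite{HSJR}. Indeed, \eqref{eq:locmin} also follows from $R(\one_A)+\varepsilon R(h)\ge R(\one_A\pm\varepsilon h)\ge\lambda S(\one_A\pm\varepsilon h)$ for small $\varepsilon>0$.
\end{remark}

\subsection{Choice of the balancing function}

In this subsection only, $\hat S$ is any symmetric submodular function with $\hat S(\emptyset)=0$ which is positive on cuts, and $S$ is its Lov\'asz extension. For cuts $A,B$ let
\[
\delta(A,B)=\max\big\{\hat S(A\cap B)+\hat S(A\cup B),\ \hat S(A\setminus B)+\hat S(B\setminus A)\big\}-\hat S(A).
\]
Symmetry and subadditivity give $\delta\ge0$. We read a quotient by zero as $+\infty$.

\begin{theorem}\label{th:formula}
Fix a cut $A$. The supremum of $F(A)/\lambda^*$ over all connected weighted graphs on $V$ for which $\one_A$ is a local minimum equals $\max_B\hat S(B)/\delta(A,B)$.
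\end{theorem}
\begin{proof}
Apply $\cut(B)\ge\cut(A\cap B)+\cut(A\cup B)-\cut(A)$ to $B$ and to $\ol B$. If $\one_A$ is a local minimum, Lemma \ref{le:basic} gives $\cut(B)\ge F(A)\,\delta(A,B)$. This proves the upper bound.

For the lower bound fix $B$ and put $Q_1=A\cap B$, $Q_2=A\setminus B$, $Q_3=B\setminus A$, $Q_4=\ol{A\cup B}$, $\sigma_l=\hat S(Q_l)$ and $\sigma=\hat S(A)$. If some $Q_l$ is empty, then $\delta(A,B)\ge\hat S(B)$, and any graph in which $A$ is optimal will do. Otherwise pick a vertex, called $l$, in each $Q_l$. Set
\[
x=\tfrac12(\sigma+\sigma_1-\sigma_2),\qquad y=\tfrac12(\sigma+\sigma_3-\sigma_4).
\]
The triples $(\sigma,\sigma_1,\sigma_2)$ and $(\sigma,\sigma_3,\sigma_4)$ satisfy the triangle inequalities, by symmetry and subadditivity. Hence for $\varepsilon>0$ the following weights are nonnegative:
\begin{gather*}
w_{12}=\sigma_1-x+\varepsilon,\qquad w_{34}=\sigma_3-y+\varepsilon,\\
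w_{13}=\min\{x,y\},\quad w_{14}=(x-y)_+,\quad w_{23}=(y-x)_+,\quad w_{24}=\sigma-\max\{x,y\}.
\end{gather*}
Give all pairs inside each $Q_l$ the weight $\max\hat S$. The graph is connected, $\cut(A)=\sigma$ and $\cut(Q_l)=\sigma_l+\varepsilon$. A cut $C\ne A$ which is a subset or a superset of $A$ either splits some $Q_l$ or equals some $Q_l$ or $\ol{Q_l}$. So $F(C)\ge1=F(A)$, and $\one_A$ is a local minimum. Finally
\[
\cut(B)=w_{12}+w_{34}+|x-y|=\max\{\sigma_1+\sigma_4,\sigma_2+\sigma_3\}-\sigma+2\varepsilon=\delta(A,B)+2\varepsilon,
\]
and we let $\varepsilon\to0$.
\end{proof}

\begin{remark}
Suppose that $B$ contains half of the weight of $A$ and half of that of $\ol A$. For the balancing function in \eqref{eq:problem} we get $\hat S(B)/\delta(A,B)=\kappa_A$, so Theorem \ref{th:local} is sharp. For the Cheeger cut, $\hat S(C)=\min\{\mu(C),\mu(\ol C)\}$, and $\mu(A)=\frac12$ we get $\delta(A,B)=0$, so there is no bound at all. On the other hand, the Cheeger ratio of $C$ is its ratio in \eqref{eq:problem} times $\max\{\mu(C),\mu(\ol C)\}$. The local minima of Theorem \ref{th:local} therefore approximate the optimal Cheeger cut within $\max_p 2p/(p^2+(1-p)^2)=1+\sqrt2$.
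\end{remark}

\subsection{Higher eigenvectors}

We return to \eqref{eq:problem}. Eigenvectors satisfy a weak form of \eqref{eq:locmin}, and also a bound in the opposite direction.

\begin{lemma}\label{le:eig}
Let $\one_A$ be an eigenvector with eigenvalue $\lambda$. For all $B\subseteq V$, and all $Q$ contained in $A$ or in $\ol A$,
\begin{align}
\cut(B)&\ge\lambda\hat S(B)-3\lambda S_A(\one_B),\label{eq:eiglow}\\
\cut(Q)&\le\lambda\hat S(Q)+2R_A(\one_Q).\label{eq:eigup}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:lower} and Lemma \ref{le:char}, $\cut(B)\ge\lambda|\ip{s_A}{\one_B}|-\lambda S_A(\one_B)$. Lemma \ref{le:key} then gives \eqref{eq:eiglow}. For $Q$ on one side we have $\cut(Q)-\lambda\hat S(Q)=\pm\ip{r_A-\lambda s_A}{\one_Q}+R_A(\one_Q)-\lambda S_A(\one_Q)$, and Lemma \ref{le:char} gives \eqref{eq:eigup}.
\end{proof}

By \eqref{eq:split}, the even part of the directional derivative of $F$ at $\one_A$ is a positive multiple of
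\[
H_A=R_A-\lambda S_A ,
\]
which plays the role of the Hessian. The genus of a symmetric set not containing $0$ is the least $k$ for which it has an odd continuous map into $\R^k\setminus\{0\}$; the empty set has genus $0$. We call the genus of $\{H_A<0\}$ the \emph{index} of $\one_A$. The variational eigenvalues, compare \cite{Chang}, are $\lambda_1=0$ and
\[
\lambda_{k+1}=\inf\big\{\tau:\ \{F<\tau\}\text{ has genus at least }k\big\},\qquad k\ge1,
\]
so that $\lambda_2=\lambda^*$. With this numbering, a nonconstant eigenvector of the linear graph Laplacian with index $m$ has $\lambda_{m+1}\le\lambda\le\lambda_{m+2}$. For the $p$-Laplacian the Morse index has been related to a linear eigenproblem whose weights depend on the eigenvector \cite{DSP,DTZ}. Here the linear statement itself survives, with constants independent of the graph and of $m$. By Lemma \ref{le:basic} every eigenvalue has an eigenvector of the form $\one_A$.

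\begin{theorem}\label{th:index}
Let $\one_A$ be an eigenvector with eigenvalue $\lambda$ and index $m$. Then
\[
\tfrac12(R-3\lambda S)\le H_A\le\tfrac13(4R-\lambda S)\quad\text{on }\R^V,\qquad\text{and}\qquad \tfrac13\lambda_{m+1}\le\lambda\le4\lambda_{m+2}.
\]
\end{theorem}
\begin{proof}
The functions $R,S,R_A,S_A$ are Lov\'asz extensions, so by \eqref{eq:coarea} it suffices to prove the first two inequalities at a vector $\one_B$. The upper one is the sum of \eqref{eq:eiglow} and $3\,\cut(B)\ge3R_A(\one_B)$.

For the lower one let $a,b,c,d$ be the weights of $A\cap B$, $A\setminus B$, $B\setminus A$, $\ol{A\cup B}$. Passing to $\ol B$ if necessary, assume $ac\le bd$. Then $2ac\le2\sqrt{abcd}\le ad+bc=\hat S(B)-S_A(\one_B)$. Applying \eqref{eq:eigup} to $A\cap B$ and $B\setminus A$ gives
\[
\cut(B)\le\lambda\big(\hat S(B)+2ac\big)+2R_A(\one_B)\le2\lambda\hat S(B)+\lambda S_A(\one_B)+2H_A(\one_B)\le3\lambda\hat S(B)+2H_A(\one_B).
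\]
It follows that $\{F<\lambda/4\}\subseteq\{H_A<0\}\subseteq\{F<3\lambda\}$. Since the genus is monotone, $\lambda_{m+2}\ge\lambda/4$ and $\lambda_{m+1}\le3\lambda$.
\end{proof}

On stable graphs there is a gap in the whole nonlinear spectrum, including its nonvariational part.

\begin{theorem}\label{th:gap}
Let the graph be $\gamma$-stable with $\gamma>4$. Then every eigenvector with eigenvalue at most $\frac{\gamma-4}3\lambda^*$ is constant on $A^*$ and on $\ol{A^*}$.
\end{theorem}
\begin{proof}
By Lemma \ref{le:basic} it suffices to bound from below the eigenvalue $\lambda$ of an eigenvector $\one_A$ with $A\ne A^*,\ol{A^*}$. Multiplying the edges not cut by $A$ by $\gamma$, stability gives $\cut(A^*)+(\gamma-1)R_A(\one_{A^*})<\lambda\hat S(A^*)$. With \eqref{eq:eiglow} this becomes
\[
(\gamma-1)R_A(\one_{A^*})<3\lambda S_A(\one_{A^*}).
\]
Both terms are sums over the two sides of $A$. So $A^*$ splits one side into nonempty sets $P_1,P_2$ such that the edges between them have weight less than $\frac{3\lambda}{\gamma-1}\mu(P_1)\mu(P_2)$. Let $P_3$ be the other side. By \eqref{eq:eigup} and $F(P_3)=\lambda$, all three sets satisfy $F(P_l)\le\lambda\big(1+\frac6{\gamma-1}\big)$.

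No edge is cut by all three sets, so some $P_l$ leaves at least a third of the weight $\cut(A^*)$ uncut. Multiplying the edges not cut by this $P_l$ by $\gamma$, stability gives $\frac{\gamma+2}3\lambda^*\le F(P_l)$. Hence
\[
\lambda\ge\frac{(\gamma+2)(\gamma-1)}{3(\gamma+5)}\,\lambda^*>\frac{\gamma-4}3\,\lambda^*.\qedhere
\]
\end{proof}

On such a graph, any descent method which starts below $\frac{\gamma-4}3\lambda^*$ and ends in an eigenvector finds the global optimum.

\section{The RatioDCA-prox with Tie-Breaking}\label{sec:alg}

\subsection{The algorithm}

For convex $R$ and $S$, a step of the RatioDCA-prox \cite{JSH} at $f$ solves the inner problem
\begin{equation}\label{eq:inner}
\min_{G(u)\le1}\ R(u)-\lambda\ip su-c\ip gu,\qquad\lambda=F(f),\quad s\in\partial S(f),\quad g\in\partial G(f).
\end{equation}
Here $c\ge0$, the function $G$ is convex, positively homogeneous of degree at least one and positive away from $0$, and $G(f)=1$. We assume that $c=0$ or that $G$ is differentiable away from $0$.

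We threshold after every step, so that $f$ is a positive multiple of some $\one_A$, and call \eqref{eq:inner} a \emph{trial} at $A$ with subgradient $s$. The trial \emph{fails} if $f$ is a minimizer. By \cite[Sect.~3.4]{JSH}, $f$ then also minimizes $R-\lambda\ip s\cdot$ on $\R^V$, that is, $\lambda s\in\partial R(\one_A)$. Otherwise the trial \emph{succeeds}, and a minimizer $u$ satisfies $R(u)-\lambda\ip su<c\ip g{u-f}\le0$. Since $\ip s\one=0$, integration over the thresholds shows that $u$ has a level set $B$ with
\begin{equation}\label{eq:success}
\cut(B)<\lambda\ip s{\one_B}.
\end{equation}
For $c=0$ and $G=\|\cdot\|_\infty$ a trial is one maximum flow computation. With $s=s_A$ it is essentially a step of the flow improvement of Andersen and Lang \cite{AL}.

The remaining freedom lies in how the ties among the entries of $\one_A$ are broken. For $\xi\in\R^V$ let
\[
t_i(\xi)=\mu_i\sum_{j\text{ on the same side as }i}\mu_j\sign(\xi_i-\xi_j),\qquad\sign(0)=0 .
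\]
Then $t(\xi)\in\partial S_A(0)$, and so $s_A+\theta\,t(\xi)\in\partial S(\one_A)$ for $|\theta|\le1$. Random choices, as used for d.c.\ programs in \cite{PRA}, already give the guarantee of Theorem \ref{th:local}.

\begin{proposition}\label{pr:random}
Repeat trials with $s=s_A+t(\xi)$ for independent uniformly random orderings $\xi$ of $V$, moving to the best level set after each success. Almost surely, a $2$-certified cut is reached after finitely many trials.
\end{proposition}
\begin{proof}
If $\one_A$ is not a local minimum, Lemma \ref{le:basic} gives a subset or superset $C$ of $A$ with $F(C)<\lambda$. With probability at least $2^{-n}$, $\xi$ ranks $C$ above $\ol C$. Then $\lambda\ip s{\one_C}=\lambda\hat S(C)>\cut(C)$, so the trial succeeds. Each success lowers $F$, and there are finitely many cuts. Now apply Theorem \ref{th:local}.
\end{proof}

This argument gives only an exponential bound on the waiting time, and Proposition \ref{pr:hard} below shows that a polynomial bound is not to be expected. Algorithm \ref{alg} gives up the factor $2$ in exchange for speed. It uses both signs of $t(\xi)$, damps it by $\frac12$, and takes $\xi$ from a \emph{rule}, which also decides when to stop.

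\begin{algorithm}[ht]
\caption{RatioDCA-prox with tie-breaking}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $A=$ best level set of an arbitrary nonconstant $f^0$
\Repeat
\State get $\xi\in\R^V$ from the rule
\State run the two trials at $A$ with $s=s_A\pm\frac12t(\xi)$
\State if one succeeds, replace $A$ by the best level set of its solution and reset the rule
\Until both trials have failed and the rule accepts $A$
\end{algorithmic}
\end{algorithm}

One pass through the loop is a \emph{round}. A round fails if both of its trials fail.

\begin{lemma}\label{le:round}
Let $\lambda=F(A)$ and $\mu_{\min}=\min_i\mu_i$. A successful round at $A$ yields a cut of value less than $(1-2\mu_{\min}^2)\lambda$. After a failed round,
\[
\lambda s_A\in\partial R(\one_A)\qquad\text{and}\qquad\tfrac\lambda2\,t(\xi)\in\partial R_A(0).
\]
\end{lemma}
\begin{proof}
After a success, \eqref{eq:success} and \eqref{eq:lower} give
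\[
\cut(B)<\lambda\big(\ip{s_A}{\one_B}+\tfrac12S_A(\one_B)\big)\le\lambda\big(\hat S(B)-\tfrac12S_A(\one_B)\big).
\]
In particular $B\ne A,\ol A$, so $S_A(\one_B)\ge\mu_{\min}^2\ge4\mu_{\min}^2\hat S(B)$, which proves the first claim. After a failure both vectors $\lambda s_A\pm\frac\lambda2t(\xi)$ lie in $r_A+\partial R_A(0)$. Take their half sum and half difference.
\end{proof}

The next lemma says what a rule has to verify before it accepts.

\begin{lemma}\label{le:cert}
Suppose that a round at $A$ has failed and that
\begin{equation}\label{eq:accept}
R_A(\one_B)\ge\frac\lambda\alpha\,S_A(\one_B)\quad\text{for all $B$ contained in one side of $A$.}
\end{equation}
Then $\one_A$ is an eigenvector and $A$ is $(1+2\alpha)$-certified.
\end{lemma}
\begin{proof}
By Lemma \ref{le:round}, $\lambda s_A\in\partial R(\one_A)$. So $\one_A$ is an eigenvector and $\cut(B)\ge\lambda|\ip{s_A}{\one_B}|$ for all $B$. Summing over the two sides extends \eqref{eq:accept} to all $B\subseteq V$. Lemma \ref{le:key} now gives $\cut(B)+2\alpha R_A(\one_B)\ge\lambda\hat S(B)$.
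\end{proof}

\subsection{Choice of the subgradient}

Both of our rules treat the sides $U\in\{A,\ol A\}$ separately. On a side with one vertex we put $\xi=0$, and there is nothing to check.

\paragraph{The cut rule.} Suppose that we can approximate problem \eqref{eq:problem} within a factor $\beta$ on the graph induced by each side $U$. Let $B_U$ be the resulting cut, or a component if this graph is disconnected. The rule takes $\xi=\one_{B_U}$ on $U$ and accepts after one failed round. In that case Lemma \ref{le:round} gives
\[
R_A(\one_{B_U})\ge\tfrac\lambda2\ip{t(\xi)}{\one_{B_U}}=\tfrac\lambda2S_A(\one_{B_U}),
\]
so \eqref{eq:accept} holds with $\alpha=2\beta$.

\paragraph{The flow rule.} This rule needs no other partitioning algorithm and learns from the failed rounds. It adapts the cut-matching game \cite{KRV}, with the matrix exponential analysis of \cite{AK,OSVV}, to the vectors $t(\xi)$.

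After a failed round, Lemma \ref{le:round} says that there is a flow inside $U$, within the capacities $w_{ij}$, whose net outflow at $i$ is $\frac\lambda2t_i$. Decompose it into cycles and into paths from $\{t>0\}$ to $\{t<0\}$. Let $M_{ij}=M_{ji}$ be the amount on the paths with ends $i$ and $j$. Then
\begin{equation}\label{eq:M}
\sum_{j}M_{ij}=\tfrac\lambda2|t_i|,\qquad\sum_{i\in B,\,j\in U\setminus B}M_{ij}\le R_A(\one_B)\quad\text{for }B\subseteq U.
\end{equation}
On $E_U=\{x\in\R^U:\sum_i\sqrt{\mu_i}\,x_i=0\}$ define the operator
\[
N=\frac1{\lambda\mu(U)}\sum_{i<j}M_{ij}\,b_{ij}b_{ij}^T,\qquad b_{ij}=\frac{e_i}{\sqrt{\mu_i}}-\frac{e_j}{\sqrt{\mu_j}}\in E_U .
\]
Let $Y_U$ be the sum of these operators over the failed rounds at $A$ so far. For the next round the rule draws a centered Gaussian vector $x\in E_U$ with covariance $X=e^{-Y_U}/\tr e^{-Y_U}$ and sets $\xi_i=x_i/\sqrt{\mu_i}$. Note that for any $x\in E_U$ and $\xi$ related in this way,
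\begin{equation}\label{eq:var}
\sum_{i<j}\mu_i\mu_j(\xi_i-\xi_j)^2=\mu(U)\|x\|_2^2 .
\end{equation}
Here and below all indices range over $U$. With $L=2\ln(24n^2)$ and $\alpha=768L$, the rule accepts after $T\ge1$ failed rounds if $Y_U\succeq\frac T\alpha I$ on both sides.

\begin{lemma}\label{le:flow}
If the flow rule accepts, then \eqref{eq:accept} holds. The probability that more than $T$ rounds are spent at a given cut $A$ is at most $n\,e^{-T/\alpha}$.
\end{lemma}
\begin{proof}
For $B\subseteq U$ let $x_i=\sqrt{\mu_i}\,\big(\one_B(i)-\mu(B)/\mu(U)\big)$. If the rule accepts, \eqref{eq:M} and \eqref{eq:var} give
\[
T\,R_A(\one_B)\ge\lambda\mu(U)\ip x{Y_Ux}\ge\frac{T\lambda}\alpha\,\mu(U)\|x\|_2^2=\frac{T\lambda}\alpha\,S_A(\one_B),
\]
which is the first claim.

Consider now a failed round. As $|t_i|\le\mu_i\mu(U)$, we have for all $y\in E_U$
\[
\sum_{i<j}M_{ij}\ip{b_{ij}}y^2\le2\sum_i\frac{y_i^2}{\mu_i}\sum_jM_{ij}\le\lambda\mu(U)\|y\|_2^2 ,
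\]
so $0\preceq N\preceq I$. The quotient $t_i/\mu_i$ is a nondecreasing function of $\xi_i$. Hence there is a number $\nu$ with $\xi_j\le\nu\le\xi_i$ whenever $t_j<0<t_i$. The function $\psi(z)=(z-\nu)|z-\nu|$ is increasing and satisfies $|\psi(z)-\psi(z')|\ge\frac12(z-z')^2$. Every path joins vertices on opposite sides of $\nu$, and therefore
\begin{align*}
\sum_{i<j}M_{ij}(\xi_i-\xi_j)^2&\ge\frac\lambda2\sum_i|t_i|(\xi_i-\nu)^2=\frac\lambda2\sum_it_i\,\psi(\xi_i)\\
&=\frac\lambda2\sum_{i<j}\mu_i\mu_j|\psi(\xi_i)-\psi(\xi_j)|\ge\frac\lambda4\,\mu(U)\|x\|_2^2 .
\end{align*}
Thus the vector $x$ drawn in this round satisfies $\ip x{Nx}\ge\frac14\|x\|_2^2$.

Call $x$ \emph{good} if $\|x\|_2^2\ge\frac12$ and $\ip{b_{ij}}x^2\le L\ip{b_{ij}}{Xb_{ij}}$ for all $i<j$. Since $\mathbb E\|x\|_2^2=1$ and $\mathbb E\|x\|_2^4\le3$, the first condition has probability at least $\frac1{12}$ by the Paley--Zygmund inequality. The second fails with probability at most $n^2e^{-L/2}=\frac1{24}$. So $x$ is good with probability at least $\frac1{24}$. If $x$ is good and the round fails, then $\tr(XN)\ge\ip x{Nx}/L\ge1/(8L)$, whichever flow is used.

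Let $Z_T$ be the value of $\tr e^{-Y_U}$ after $T$ failed rounds at $A$, and $Z_T=0$ if there are fewer. The Golden--Thompson inequality and $e^{-N}\preceq I-\frac12N$ give $Z_{T+1}\le Z_T\big(1-\frac12\tr(XN)\big)$ in a failed round. Consequently
\[
\mathbb EZ_T\le|U|\Big(1-\frac1{384L}\Big)^T\le|U|\,e^{-2T/\alpha}.
\]
If round $T+1$ takes place at $A$, then $Z_T>e^{-T/\alpha}$ on some side. Markov's inequality finishes the proof.
\end{proof}

\subsection{Global guarantees}

\begin{theorem}\label{th:alg}
From any initialization $f^0$, Algorithm \ref{alg} returns a cut $A$ such that $F(A)\le F(f^0)$, the vector $\one_A$ is an eigenvector, and $A$ is $\gamma$-certified, where
\[
\gamma=O(\log n)\ \text{ for the flow rule},\qquad\gamma=1+4\beta\ \text{ for the cut rule}.
\]
Let $K=1+\frac12\mu_{\min}^{-2}\ln(F(f^0)/\lambda^*)$. The cut rule solves at most $2K$ inner problems, and the flow rule solves $O(K\log^2n)$ in expectation.
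\end{theorem}
\begin{proof}
By Lemma \ref{le:round} the values decrease and at most $K$ cuts are visited. At each of them the cut rule spends one round. The flow rule spends $O(\alpha\log n)=O(\log^2n)$ rounds in expectation, by Lemma \ref{le:flow}. Both rules accept only when \eqref{eq:accept} holds, so Lemma \ref{le:cert} applies.
\end{proof}

Following \cite{MMV}, an algorithm \emph{robustly solves} $\gamma$-stable graphs if on every graph it either returns an optimal cut or correctly reports that the graph is not $\gamma$-stable.

\begin{corollary}\label{co:stable}
Let the weights be rational and let $1/\mu_{\min}$ be bounded by a polynomial in $n$. For some $\gamma=O(\sqrt{\log n})$ there are randomized polynomial time algorithms which, with high probability, find a $\gamma$-certified cut in every graph and robustly solve $\gamma$-stable graphs.
\end{corollary}
\begin{proof}
The ratio cut can be approximated within $O(\sqrt{\log n})$ in randomized polynomial time \cite{ARV}. This extends to our $\mu$ at the loss of a constant: replace vertex $i$ by $\lceil\mu_i/\mu_{\min}\rceil$ copies joined by edges too heavy to be cut. Use this algorithm in the cut rule, with $c=0$ and $G=\|\cdot\|_\infty$. Since $F(f^0)\le\max_CF(C)$, the number $K$ is polynomial in the input size. We obtain a $\gamma$-certified cut $A$.

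Now divide the weights of the edges not cut by $A$ by $\gamma$, and run the algorithm again from $\one_A$. If it returns $A$, then $A$ is $\gamma$-certified for the new weights. This means that it is optimal for the original ones, and we output it. Otherwise $A$ is not optimal for the new weights. These are $1/\gamma$ times a perturbation allowed in Definition \ref{def:cert}. In a $\gamma$-stable graph $A$ would be the optimal partition and would stay optimal, so we report that the graph is not $\gamma$-stable.
\end{proof}

The assumption on $\mu$ covers the ratio cut with arbitrary weights, and the normalized cut whenever the degrees are within a polynomial factor of each other. For exponentially different degrees we do not obtain a polynomial running time.

We finally show that the gap between the constant of Theorem \ref{th:local} and the factor of Corollary \ref{co:stable} reflects the hardness of the ratio cut itself. Here we scale the balancing function as $\hat S(C)=|C||\ol C|$, and $s_A,S_A$ accordingly.

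\begin{proposition}\label{pr:hard}
For the ratio cut the following holds.
\begin{enumerate}
\item It is NP-hard to find a cut $A$ such that $\one_A$ is a local minimum of $F$.
\item One call to an algorithm which robustly solves $\gamma$-stable graphs on $2m$ vertices distinguishes, for a graph $\Gamma$ on $m$ vertices and $\theta>0$, between $\lambda^*(\Gamma)<\theta$ and $\lambda^*(\Gamma)>3\gamma\theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Deciding whether $\lambda^*(\Gamma)<\theta$ is NP-hard \cite{BBPP}, and we may assume that $\theta$ is not the value of a cut of $\Gamma$. Let $U$ be the vertex set of $\Gamma$. Add a vertex which is joined to all of $U$ with weight $\theta$. For $C\subseteq U$,
\begin{equation}\label{eq:pad}
\cut(C)-\theta|C||\ol C|=\cut_\Gamma(C)-\theta|C||U\setminus C| .
\end{equation}
Let $\one_A$ be a local minimum. Passing to the complement if necessary, assume $A\subseteq U$. If $A=U$, then Lemma \ref{le:basic} and \eqref{eq:pad} give $\lambda^*(\Gamma)>\theta$. Otherwise they give $F(A)\le F(U)=\theta$ and $\lambda^*(\Gamma)<\theta$.

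2. Take two copies $A,\ol A$ of $\Gamma$ and join every pair across with weight $\theta$. Then $F(A)=\theta$, and \eqref{eq:pad} holds with $U=A$. So if $\lambda^*(\Gamma)<\theta$, the partition $(A,\ol A)$ is not optimal and is not returned.

Let $\lambda^*(\Gamma)>3\gamma\theta$, and mark by a prime the quantities of a perturbation $W'$. Then $\lambda'=F'(A)\le\gamma\theta$. The weight $d_i$ from vertex $i$ to the other side lies in $[0,\gamma\theta m]$ and has mean $\lambda'm$ on each side. For $C$ contained in a side $U$,
\[
|\ip{r'_A-\lambda's_A}{\one_C}|=\frac1m\Big|\sum_{i\in C,\,j\in U\setminus C}(d_i-d_j)\Big|\le\gamma\theta\,S_A(\one_C).
\]
For a cut $B\ne A,\ol A$ we have $R'_A(\one_B)>3\gamma\theta S_A(\one_B)$. By \eqref{eq:lower} and Lemma \ref{le:key},
\[
\cut'(B)>\lambda'|\ip{s_A}{\one_B}|+2\gamma\theta\,S_A(\one_B)\ge\lambda'\hat S(B).
\]
Thus the graph is $\gamma$-stable, and the algorithm returns $(A,\ol A)$.
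\end{proof}

\begin{remark}
Robustly solving $o(\sqrt{\log n})$-stable graphs in polynomial time would therefore estimate the uniform sparsest cut better than \cite{ARV}. NP-hardness of approximating it within any constant factor has recently been announced \cite{OAI}.
\end{remark}

\section{Examples}\label{sec:examples}

Two examples for the ratio cut show that both the Lov\'asz extension and the tie-breaking are needed.

\subsection{The role of the extension}

In \cite{HS,BLUB2} the balancing function is extended, up to scaling, by
\[
\tilde S(f)=\tfrac12\sum_i\mu_i\Big|f_i-\sum_j\mu_jf_j\Big|.
\]
Near $\one_A$ this is the linear function $\ip{s_A}\cdot$, so the term $S_A$ is missing from \eqref{eq:split}.

Let $n=4m$. Take two cliques with $2m$ vertices each, and let $A$ consist of $m$ vertices from each clique. Join the cliques by one edge inside $A$ and one inside $\ol A$. Every vertex has exactly $m$ neighbors on the other side of $A$, so $r_A=\lambda s_A$ with $\lambda=F(A)$. For small $h$ it follows that
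\[
(R-\lambda\tilde S)(\one_A+h)=R_A(h),
\]
which is positive unless $h$ is constant on both sides. Thus $\one_A$ is a local minimum of $R/\tilde S$, strict up to scaling and adding constants. It cuts $n^2/8$ edges, whereas the bisection into the two cliques cuts $2$. It is therefore worse than the optimum by a factor of at least $n^2/16$. By Theorem \ref{th:local}, replacing $\tilde S$ by $S$ removes all such partitions from the local minima.

\subsection{The role of tie-breaking}

Consider, in the spirit of \cite{GM}, a ladder with $n=2m$ vertices, whose two rails have unit weights and whose $m$ rungs have weight $5/m^2$. The second Laplacian eigenvalue of a rail is smaller than $\pi^2/m^2$, and hence smaller than twice the rung weight. So the second eigenvector of the ladder is invariant under exchanging the rails.

Start the RatioDCA-prox at this eigenvector, with $G=\|\cdot\|_2^2$, arbitrary proximal parameters, and the subgradient of $S$ given by $\sign(0)=0$. As long as the algorithm does not stop, the inner problem has a negative minimum and hence a unique minimizer. All iterates are therefore invariant under exchanging the rails, and each of their level sets has cut weight at least $2$. The bisection between the rails has weight $5/m$, so the result is worse than the optimum by a factor of at least $n/5$. From the same initialization, Algorithm \ref{alg} with the flow rule ends within a factor $O(\log n)$.

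\end{document}
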